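# Perfect Social Learning through Finite-State Social Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rational agents whose private signals have bounded likelihood ratios can fall into wrong information cascades. We ask whether this can be prevented by showing past decisions through a fixed, time-invariant finite-state channel. We prove that it can, provided that each agent runs an independently randomized copy of the channel. For every bounded signal distribution, and every prior and cost that place the first agent strictly outside the cascade region, there is a machine with three output symbols under which the $n$-th Bayesian agent errs with probability $O(1/n)$. With four symbols, the cumulative excess cost comes arbitrarily close, in its leading constant, to the lower bound for unrestricted social information. These machines are tuned to the signal distribution, prior and cost. For binary symmetric signals with symmetric prior and cost, 64 states suffice for a vanishing error, however weak the signals are. Conversely, perfect learning from bounded signals is impossible if the machine has two output symbols, is deterministic, has its run shared by all agents, or forgets its past when fed a constant input.**

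## I. Introduction

Many social and technological systems aggregate information through sequences of public decisions. Customers buy after seeing what others bought, and sensors raise alarms after overhearing their neighbours. When private evidence has bounded strength, rational agents who see every earlier decision may herd on the wrong choice [1]–[3].

Rosas, Hsiao and Chen [4] describe this process as a communication system, in which past decisions reach each agent through a channel specified by *distortion coefficients*. They distinguish *local* cascades, where one agent ignores its signal, from *global* ones, where all later agents do. One of their applications is a network of low-complexity sensors that overhear each other's one-bit broadcasts.

This viewpoint suggests a question. The standard model of a channel with bounded memory is a finite-state machine. *Can a fixed finite-state distortion make rational agents learn the truth?* In the sensor application, all nodes would carry the same small receiver, with no clock and no unbounded counter, and each would broadcast the decision that is best for itself.

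The classical finite-memory results point to a negative answer, but the answer is positive. No single receiver can hold an unbounded counter. However, the *probability* that one of its bits is still set can hold one, and that probability can be sampled through the decisions of successive agents. We prove three results, all for bounded signals.

- Perfect learning requires three output symbols, private randomness and a machine that does not forget (Theorem 1).
- In the binary symmetric setting, six bits of memory per agent suffice (Theorem 2).
- If the first agent is strictly outside the cascade region, finite-state machines attain the optimal error rate $1/n$ and approach the optimal constant in the cumulative cost (Theorem 3).

Section II reviews earlier work and Section III defines the model. Sections IV, V and VI present the three results, and Section VII concludes.

## II. Memory constraints in social learning

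This section places our question in context. Section II-A reviews known results, and Section II-B credits the techniques that we borrow.

### A. Earlier results

Hellman and Cover [5] showed that a time-invariant finite-state machine, even a randomized one, cannot attain a vanishing error from i.i.d. samples with bounded likelihood ratio. Cover [6] showed that a time-varying machine can. The closest work to ours is that of Drakopoulos, Ozdaglar and Tsitsiklis [7], where agents with bounded signals see the last $k$ decisions. For $k\ge2$ they design index-dependent decision rules that learn, but they also prove that no equilibrium does.

Bayesian agents can learn from bounded signals under richer observation structures. Acemoglu *et al.* [8] use random neighbourhoods that leave a vanishing fraction of agents reliant on their own signals, and a recent preprint achieves learning on a deterministic network [9]. Peres *et al.* [10] obtain the rate $1/n$ for binary signals by letting agent $n$ follow its signal with probability $c/n$. All these schemes depend on the agent's index and use observations of unbounded size. Limits of unrestricted disclosure for unbounded signals are studied in [11]. Our results combine Bayesian agents and the optimal rate with a time-invariant, finite-state observation rule.

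### B. Borrowed techniques

Our machines are probabilistic automata [12]. Comparing counters by racing exponentially rare events is an idea of Freivalds [13], and our clock is a version of Morris's approximate counter [14]. Hiding exploration among mostly correct recommendations follows Kremer, Mansour and Perry [15]. Adapting the experiment to the current guess goes back to Chernoff [16]. The lower bound used as a benchmark is an application of the argument of Lai and Robbins [17], and we claim no novelty for it.

## III. Social information as a finite-state channel

Section III-A recalls the framework of [4], and Section III-B introduces finite-state distortions.

### A. Preliminaries and basic assumptions

The state of the world is $W\in\{0,1\}$, and $\mathbb P_w$ denotes probability given $W=w$. Under $\mathbb P_w$, the private signals $S_n$ are i.i.d. with law $\mu_w$, where $\mu_0\neq\mu_1$ are mutually absolutely continuous. Their log-likelihood ratio $\Lambda_S=\log(d\mu_1/d\mu_0)$ has essential infimum $L_s$ and essential supremum $U_s$.

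Agent $n$ chooses $X_n\in\{0,1\}$ from $S_n$ and the social information $G_n$. The latter is a function of $\boldsymbol X^{n-1}=(X_1,\dots,X_{n-1})$ and of auxiliary randomness $\xi$, which is independent of $W$ and of the signals.

Let $\omega_w>0$ be $\mathbb P\{W=w\}$ times the extra cost of a wrong decision in state $w$. The excess cost and its cumulative version are

$$\mathcal E_n=\omega_0\mathbb P_0\{X_n=1\}+\omega_1\mathbb P_1\{X_n=0\},\qquad R_N=\sum_{n\le N}\mathcal E_n .$$

*Perfect learning* means that $\mathcal E_n\to0$. Agents are Bayesian, so $X_n=0$ if and only if

$$\Lambda_S(S_n)<\tau_n(G_n):=\tau_1-\Lambda_{G_n}(G_n), \tag{1}$$

where $\tau_1=\log(\omega_0/\omega_1)$ and $\Lambda_{G_n}$ is the log-likelihood ratio of $G_n$. A threshold outside $[L_s,U_s]$ puts the agent in a local cascade. Throughout the paper we assume that

$$-\infty<L_s<\tau_1<U_s<\infty . \tag{2}$$

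If $\tau_1\notin[L_s,U_s]$, no agent ever uses its signal.

We write $F_w(t)=\mathbb P_w\{\Lambda_S(S_n)<t\}$. For $t\in(L_s,U_s)$ one has $0<F_1(t)<F_0(t)<1$.

### B. Finite-state distortion

**Definition 1.** *A* machine *consists of a finite state set $\mathcal M$, an initial distribution $\rho$, stochastic matrices $Q_0,Q_1$ on $\mathcal M$, and a map $\psi$ from $\mathcal M$ to a set of* messages. *On reading a decision $x$, the state moves according to $Q_x$. Agent $n$ observes $G_n=\psi(M_n)$, where $M_n$ is the state after reading $\boldsymbol X^{n-1}$. The machine is* private *if every agent has its own run with independent randomness, and* shared *if one run serves all agents.*

A private machine has the distortion coefficients

$$\alpha_n(g\,|\,\boldsymbol x^{n-1})=\sum_{s:\,\psi(s)=g}\big(\rho\,Q_{x_1}\cdots Q_{x_{n-1}}\big)(s).$$

We call a machine *forgetful* if, for some $x$, the powers $Q_x^k$ converge to a matrix with identical rows. A window of the last $k$ decisions is forgetful, with or without independent erasures or bit flips.

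## IV. Obstructions to perfect learning

This section identifies what a successful machine must look like.

**Theorem 1.** *Under (2), perfect learning fails in each of the following cases:*

(i) *there are at most two messages;*

(ii) *the machine is shared, or its initial state and transitions are deterministic;*

(iii) *the machine is private and forgetful.*

*Proof:* See Appendix A. ∎

## V. Learning with binary private signals

This section presents the mechanism in its simplest form. Section V-A introduces the building blocks, and Section V-B applies them to binary symmetric signals.

### A. Flags, polls and races

Our machines are private. Their messages are the *orders* 0 and 1, together with one or more *test* messages. We refer to the turn of an agent as a *slot*.

The state has a *public* part, which is updated deterministically and is therefore the same in every run. It includes a bit $h$, called the *herd*. The state also has a few *flags*, which are bits that are either alive or dead. To *attenuate* a flag by $\beta\le1$ is to kill it with probability $1-\beta$. The *level* of a flag is the probability, given the history, that it is alive in the next agent's run. Attenuation by $\beta$ multiplies the level by $\beta$.

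In an *idle* slot the message is the order $h$. In a slot that *polls* a flag, the message is $1-h$ if the flag is alive in that agent's run, and $h$ otherwise. The flag *fires* if the agent decides $1-h$. If orders are obeyed, a polled flag fires with probability equal to its level.

One flag, $\mathsf C$, serves as a clock. A *race* consists of repeated frames, each of which polls the other flags in turn and then polls $\mathsf C$. Once a flag has fired, its remaining slots in that race are idle. The race ends when $\mathsf C$ fires.

**Lemma 1.** *Suppose that orders are obeyed in a race where a flag $\mathsf A$ has level $a$ and $\mathsf C$ has level $q$. Then $\mathsf A$ fires with probability at most $a/q$, and fails to fire with probability at most $q/a$.*

*Proof:* The probability of firing is $\sum_{k\ge0}a[(1-a)(1-q)]^k=a/(a+q-aq)$, and the denominator is at least $\max\{a,q\}$. ∎

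Two observations apply to both of our machines.

First, every phase either has a fixed length or ends when $\mathsf C$ fires, and the level of $\mathsf C$ depends only on the number of completed phases. Hence, when orders are obeyed, the *timetable* of the phases can be generated in advance. It is independent of $W$, of the signals, and of the randomness behind all other messages.

Second, the law of $G_n$ depends only on the rules of earlier agents. We may therefore assume that agents follow prescribed rules, and then check that (1) returns rules of the prescribed form. By induction on $n$, Bayesian agents do follow such rules.

### B. A machine with six bits

**Theorem 2.** *Suppose that $\omega_0=\omega_1$ and that the signals are binary symmetric with crossover probability $p\in(0,1/2)$. Then a private machine with 64 states and three messages yields perfect learning. Only one of its parameters depends on $p$. The Bayesian rule is the same for all agents: obey an order, and otherwise follow the private signal.*

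*Proof:* There are two flags, $\mathsf A$ and $\mathsf C$, with initial level $\beta$. Each test attenuates $\mathsf C$ by $\beta$, and each test with decision 0 attenuates $\mathsf A$ by $\beta^2$. The first three agents are tested, and $h$ is set to their majority. The following cycle is then repeated forever: run a race, set $h=1$ if $\mathsf A$ fired and $h=0$ otherwise, and test two agents.

A race needs eight public states, recording $h$, the position in the frame and whether $\mathsf A$ has fired. The two tests need four. The start needs four more: the empty history, the two histories of length one, and a tie after two tests. Two agreeing initial tests lead directly to the state of a second test. With two flags, the total is $16\cdot4=64$.

Assume that agents follow the stated rule. The test slots are determined by the timetable, so the test decisions are i.i.d. signals that are independent of it.

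After $t$ tests, of which $z$ are zeros, the ratio of the levels is $a/q=\beta^{2z-t}$. Races take place at odd $t$. By Lemma 1, the outcome differs from the majority of the tests with probability at most $\beta^{|2z-t|}$. The biased random walk $2z-t$ visits each integer at most $1/(1-2p)$ times on average. Hence the expected total number of such faulty races is at most

$$\varphi(\beta)=\frac{2\beta}{(1-2p)(1-\beta)} .$$

Fix $n\ge4$. Slot $n$ is a test with probability at most $2\beta$, and a flag fires there with probability at most $\beta$. If no race is faulty, the herd is the majority of an odd number of tests. This number is at least three and is determined by the timetable, so the majority is wrong with probability at most $3p^2-2p^3<p$. For small $\beta$ it follows that

$$\mathbb P_w\{G_n\ne w\}\le 3p^2-2p^3+\varphi(\beta)+3\beta<p .$$

The order $w$ thus favours state $w$ by a likelihood ratio larger than $(1-p)/p$, and it is obeyed. The test message is equally likely in both states, so a tested agent follows its signal. This verifies the stated rule.

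Almost surely, only finitely many races are faulty, the majority is eventually correct, and both levels tend to zero. By dominated convergence, $\mathbb P_w\{G_n\neq w\}\to0$. ∎

## VI. Analysis of the average cost

This section treats general bounded signals. Section VI-A gives a benchmark, Section VI-B shows that finite-state machines approach it, and Section VI-C discusses the result.

### A. A benchmark for arbitrary social information

An agent with threshold $t$ errs with probability $\mathrm{err}_0(t)=1-F_0(t)$ in state 0, and $\mathrm{err}_1(t)=F_1(t)$ in state 1. The information in its decision is the Kullback–Leibler divergence

$$D_w(t)=D\big(\mathrm{Ber}(F_w(t))\,\|\,\mathrm{Ber}(F_{1-w}(t))\big).$$

By (1), a message that induces the threshold $t$ must be $e^{\tau_1-t}$ times as likely in state 1 as in state 0. This motivates the next definition.

**Definition 2.** *A* plan *consists of continuity points $t_1,\dots,t_r\in(L_s,U_s)$ of $F_0$ and $F_1$, and weights $m_{i,0}>0$ and $m_{i,1}=e^{\tau_1-t_i}m_{i,0}$, such that*

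$$\sum_i m_{i,w}D_w(t_i)>1\qquad\text{for } w=0,1. \tag{3}$$

*Its* price *is $\sum_{w,i}\omega_w m_{i,w}\,\mathrm{err}_w(t_i)$. The infimum of the prices is denoted by $\kappa$.*

**Proposition 1.** *Under (2), $\kappa>0$ and every social information structure satisfies $\liminf_N R_N/\log N\ge\kappa$.*

*Proof:* See Appendix B. ∎

In particular, $\mathcal E_n=o(1/n)$ is impossible.

### B. Near-optimal finite-state machines

**Theorem 3.** *Fix a signal distribution, prior and cost that satisfy (2).*

(a) *There is a private machine with three messages under which $\mathcal E_n=O(1/n)$.*

(b) *For every $\kappa'>\kappa$, there is a private machine with at most four messages under which $\mathcal E_n=O(1/n)$ and $\limsup_N R_N/\log N\le\kappa'$. For binary signals, three messages suffice.*

*Proof:* The machine is described below and analysed in Appendix C. ∎

Fix a plan and $\epsilon\in(0,1/12)$. The remaining parameters $\delta,H,K,d,b,n_0,j_1$ are chosen in Appendix C, in that order. Put

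$$\lambda=(1-6\epsilon)b,\qquad q_j=e^{-\lambda j},\qquad N_{i,w}=\lceil b\,m_{i,w}\rceil ,$$

and let $B$ be the least power of two with $B\ge\max_{i,w}N_{i,w}$.

The test messages are $*_1,\dots,*_r$. Besides $h$, the public state holds a *target* $v\in\{0,1\}$. There are three flags $\mathsf A_0,\mathsf A_1,\mathsf C$, all initially alive, and a private fair bit that is redrawn at every step.

The first $n_0$ agents all receive $*_1$. Then $h$ and $v$ are set to a value $w$ for which $F_w(\tau_1)$ is closest to the fraction of zeros among these agents. Rounds $j=1,2,\dots$ follow, each with four steps.

1. *Pause.* Poll $\mathsf C$ until it fires.
2. *Races.* Run $K$ races. A value $w$ is *endorsed* if $\mathsf A_w$ fires in more than $K/2$ of them. If exactly one value is endorsed, the round is *decisive* and $h$ is set to that value.
3. *Coins.* The next $\log_2B+d$ agents receive their private fair bits as orders. Their decisions define a uniform shift $\sigma\in\{0,\dots,B-1\}$ and an independent event of probability $2^{-d}$. The round is *long* if this event occurs, if the round is not decisive, or if $j\le j_1$.
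4. *Blocks.* Run $H$ blocks if the round is long. Otherwise run one, and leave the slots of the other $H-1$ idle.

A block consists of $r$ groups of $B$ slots. Slot $s$ of group $i$ receives $*_i$ if $(s+\sigma)\bmod B<N_{i,v}$, and is idle otherwise. The block *confirms* $v$ if, in every group $i$, the fraction of zeros among the tested agents is within $\delta$ of $F_v(t_i)$. Otherwise it *rejects*, and $v$ is replaced by $1-v$.

Let $Z_j^w$ be the number of blocks before round $j$ that confirmed $w$, minus the number that confirmed $1-w$, with $Z_0^w=0$. At the start of round $j$, the flags are attenuated so that

$$\mathrm{level}(\mathsf C)=q_j,\qquad \mathrm{level}(\mathsf A_w)=q_j\exp\Big\{\frac{\lambda}{H}\big(Z_j^w-(1-2\epsilon)j\big)\Big\}. \tag{4}$$

Since $|Z_j^w-Z_{j-1}^w|\le H$, the required factors are at most one and take finitely many values. The public state stores only the current increment of $Z^w_j$, the value $\min\{j,j_1+1\}$, and other bounded tallies. The machine is therefore finite and time-invariant.

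### C. Discussion

For binary symmetric signals with $\omega_0=\omega_1=1/2$, Definition 2 gives

$$\kappa=\frac{p}{(1-2p)\log\frac{1-p}{p}} .$$

At $p=1/3$, finite-state machines can thus achieve about $1.44\log N$ expected errors. The optimal schedule of independent hidden revealers in [10] produces about $11.6\log N$, although it uses the agent's index and the complete history.

Under our machines, agent $n$ is in a local cascade with probability $1-O(1/n)$. Yet no cascade becomes global, because tests recur forever.

There is no conflict with the bound of [5], since the input of a run is not i.i.d. but is shaped by the runs of earlier agents. Memory is bounded for each agent, while the population stores unbounded counts in the levels (4). By Theorem 1(ii), the same machine fails if its run is shared.

## VII. Concluding remarks

With bounded signals, a fixed finite-state distortion can do asymptotically as well as unrestricted social information, up to an arbitrarily small loss in the leading constant. This requires that every agent overhear the decisions from the beginning and randomize independently.

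Two questions remain open. The number of states in Theorem 3 depends on the problem, and we do not know whether a universal number suffices for perfect learning, as it does in Theorem 2. We also do not know whether a single machine can serve all bounded signal distributions.

## Appendix A: Proof of Theorem 1

Suppose that $\mathcal E_n\to0$. For every message $g$,

$$\mathcal E_n\ge\int\min_w\big\{\omega_w\mathbb P_w\{G_n=g\}\,d\mu_w\big\}\ge\min\{\omega_0,\omega_1e^{L_s}\}\,\min_w\mathbb P_w\{G_n=g\}.$$

Together with (1), this yields the following fact.

(F) *For every $c>0$ and all large $n$, a message with $\mathbb P_w\{G_n=g\}\ge c$ forces the decision $w$.*

We also use that $(\xi,S_1,\dots,S_n)$ has equivalent laws in the two states.

*Case (i).* In each state some message has probability at least $1/2$. By (F), beyond some index $n_*$ these two messages force different decisions, so they exhaust the alphabet. Every $X_n$ is then a function of $(\xi,S_1,\dots,S_{n_*})$. Hence $\mathbb P_0\{X_n=1\}\ge e^{-n_*U_s}\,\mathbb P_1\{X_n=1\}$, which contradicts perfect learning.

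*Case (ii).* For a deterministic machine, private and shared runs coincide, so consider a shared machine with $m$ states. Choose $\ell$ such that $Q_1^{\ell k}$ converges, as $k\to\infty$, to a matrix $\Pi$. Let $\pi_{s,i}$ be row $s$ of $\Pi Q_1^i$. Since $\Pi Q_1^\ell=\Pi$, there are finitely many such vectors. Fix $k$ with $Q_1^k\ge\Pi/2$ entrywise.

Take $n$ large, and $s$ with $\mathbb P_1\{M_n=s\}\ge1/m$. The next $k$ decisions are all 1 with $\mathbb P_1$-probability $1-o(1)$. Coupling with a run that is fed ones shows that

$$\mathbb P_1\{M_{n+k+i}=\cdot\}\ge\pi_{s,i}/(4m) \tag{5}$$

holds for $i=0$. If (5) holds for $i$, then (F) forces $X_{n+k+i}=1$ on the support of $\pi_{s,i}$, so (5) holds for $i+1$.

Consequently, if $M_{n+k}$ lies in the support of $\pi_{s,0}$, all decisions from slot $n+k$ on are 1. This event has positive probability under $\mathbb P_1$, and hence under $\mathbb P_0$, a contradiction.

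*Case (iii).* By symmetry, suppose that all rows of $Q_1^k$ converge to $\pi$. For a finite matrix, this convergence is geometric. Under $\mathbb P_1$, any fixed number of the latest decisions are all 1 with probability tending to one, so the law of $M_n$ tends to $\pi$. By (F), all messages in $\psi(\operatorname{supp}\pi)$ eventually force the decision 1.

After a history that ends in $k$ ones, the other messages have total probability at most $c\,\theta^k$, for some $c$ and $\theta<1$. Fix $k$ with $\sum_{i\ge k}c\,\theta^i\le1/2$. For large $n$, the history $\boldsymbol X^n$ ends in $k$ ones with positive probability in both states. Given this event, all later decisions are 1 with probability at least $1/2$, a contradiction. ∎

## Appendix B: Proof of Proposition 1

The price of a plan equals $\omega_0\sum_i m_{i,0}[1-F_0(t_i)+e^{-t_i}F_1(t_i)]$, and each bracket is at least $e^{L_s-U_s}$. Since $D_0\le|L_s|$, condition (3) gives $\sum_i m_{i,0}\ge1/|L_s|$. Thus $\kappa>0$.

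For the lower bound, it suffices to consider a sequence of values of $N$ along which $R_N=O(\log N)$. Let $\nu_w$ be the restriction of $\sum_{n\le N}\mathbb P_w\{\tau_n\in\cdot\}$ to $(L_s,U_s]$. By (1), $d\nu_1=e^{\tau_1-t}d\nu_0$. Moreover,

$$R_N\ge\sum_w\omega_w\int\mathrm{err}_w\,d\nu_w .$$

By the chain rule, the divergence of the $\mathbb P_w$-law of $(\xi,\boldsymbol X^N)$ from its $\mathbb P_{1-w}$-law is $\int D_w\,d\nu_w$. Consider the event that more than half of these decisions equal $w$. By Markov's inequality, its probability is $1-O(R_N/N)$ under $\mathbb P_w$ and $O(R_N/N)$ under $\mathbb P_{1-w}$. Data processing then gives

$$\int D_w\,d\nu_w\ge(1-o(1))\log N .$$

All the integrands are bounded and left-continuous on $(L_s,U_s]$. By moving mass slightly to the left, we can therefore approximate these integrals using a measure on finitely many continuity points. Dividing that measure by $(1-\epsilon)\log N$ gives a plan when $N$ is large. Hence $\kappa\le R_N/((1-\epsilon)\log N)$ for any fixed $\epsilon\in(0,1)$ and all large $N$ in the sequence. ∎

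## Appendix C: Proof of Theorem 3

Let the plan have price $\bar\kappa$. We show that the machine of Section VI-B, which has $r+2$ messages, satisfies

$$\mathcal E_n=O(1/n),\qquad\limsup_N\frac{R_N}{\log N}\le\frac{\bar\kappa+c\,\epsilon}{1-6\epsilon}, \tag{6}$$

where $c$ depends only on the plan and on $\omega_0,\omega_1$.

This implies the theorem. Any single continuity point in $(L_s,U_s)$ with a large weight forms a plan, which gives (a). For fixed thresholds, minimizing the price while preserving the two sums in (3) is a linear program with two constraints. It has an optimum with at most two nonzero weights, which gives (b). For binary signals, $D_w$ and $\mathrm{err}_w$ are constant on $(L_s,U_s)$, so adding the weights merges two thresholds into one intermediate threshold.

### A. Choice of parameters

Given a small $\delta\le\epsilon$, choose neighbourhoods $I_i\subset(L_s,U_s)$ of the points $t_i$ on which $|F_w-F_w(t_i)|\le\delta/2$ for both $w$. Call a profile of rules *compliant* if:

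- the first $n_0$ agents use the threshold $\tau_1$;
- all orders are obeyed;
- each later agent $n$ responds to $*_i$ with a deterministic threshold $t_{n,i}\in I_i$.

All estimates below are uniform over compliant profiles. Part D shows that the Bayesian profile is compliant.

Given $W$, the timetable and the past, the tested decisions in a block are independent. We apply Hoeffding's inequality [18, Theorem 1]: if an average of $k$ independent Bernoulli variables has mean $y$, it deviates to $x$ or beyond with probability at most $\exp\{-kD(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\}\le e^{-2k(x-y)^2}$.

A wrong target $v$ is therefore confirmed with probability at most

$$\exp\Big\{-\sum_iN_{i,v}\big(D_v(t_i)-o(1)\big)\Big\},$$

where $o(1)$ refers to $\delta\to0$. By (3), we can fix $\delta$ so that this is at most $e^{-b}$. A correct target is rejected with probability at most $2\sum_ie^{-N_{i,v}\delta^2/2}$, which is at most $e^{-\gamma b}$ for some fixed $\gamma\in(0,1)$ and all large $b$.

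Set

$$H=\lceil12/(\gamma\epsilon)\rceil,\qquad K=\lceil8H/\epsilon\rceil,\qquad d=\lceil\log_2(H/\epsilon)\rceil .$$

Next take $b$ large, and then $n_0$ so that the initial $h$ and $v$ are wrong with probability at most $e^{-b}$ in each state. The integer $j_1$ is chosen last, in Lemma 3.

Whether a block is run is determined before the first block of its round. Thus, given the timetable,

$$\mathbb P_w\{\text{a given block is run with target }1-w\}\le e^{-\gamma b}. \tag{7}$$

### B. Accuracy of the herd

Let $h_j$ be the herd after the races of round $j$, and $h_0$ its initial value.

**Lemma 2.** *Uniformly in $j_1$, the probability $\mathbb P_w\{h_j\ne w\text{ for some }j\}$ tends to zero as $b\to\infty$. Moreover, for large $b$ and all $j\ge4/\epsilon$,*

$$\mathbb P_w\{\text{round } j\text{ is not decisive}\}\le e^{-j},\qquad\mathbb P_w\{h_j\ne w\}\le q_j^{1+\epsilon}. \tag{8}$$

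*Proof:* Before round $j$, let $\ell_j$ blocks be run. Among them, let $x_j$ confirm a wrong target and $y_j$ reject a correct one. A union bound over sets of blocks gives

$$\mathbb P_w\{x_j\ge k\}\le2^{Hj}e^{-bk},\qquad\mathbb P_w\{y_j\ge k\}\le2^{Hj}e^{-\gamma bk}.$$

Rejections of correct and wrong targets alternate, so there are at most $2y_j+1$ rejections. Therefore

$$Z_j^{1-w}\le x_j,\qquad Z_j^w\ge\ell_j-2x_j-2y_j-1 . \tag{9}$$

Call round $j$ *faithful* if it endorses every $u$ with $Z_j^u\ge(1-\epsilon)j$, and no $u$ with $Z_j^u\le(1-3\epsilon)j$. Given the levels, the $K$ races are independent. By (4), Lemma 1 and $\lambda\ge b/2$, the round is unfaithful with probability at most

$$2^{K+1}e^{-\lambda\epsilon jK/(2H)}\le e^{-bj}.$$

A faithful round with $x_j<(1-3\epsilon)j$ does not endorse $1-w$. Hence the probability that the herd is ever wrong is at most

$$e^{-b}+\sum_{j\ge1}\big(e^{-bj}+2^{Hj}e^{-b(1-3\epsilon)j}\big),$$

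which tends to zero as $b\to\infty$.

Now let $j\ge4/\epsilon$. If $x_j,y_j<\epsilon j/8$, then (9) and $\ell_j\ge j-1$ give $Z_j^w\ge(1-\epsilon)j$, so a faithful round $j$ is decisive. The exceptional probability is at most $e^{-bj}+2^{Hj+1}e^{-\gamma b\epsilon j/8}\le e^{-j}$.

For the last bound, let $\mathcal J$ be the set of rounds $i$ with $(1-\epsilon)j\le i\le j$. Consider the event that all rounds in $\mathcal J$ are faithful, $x_j<(1-4\epsilon)j$ and $y_j<j/\gamma$. It fails with probability at most

$$2e^{-b(1-\epsilon)j}+2^{Hj+1}e^{-b(1-4\epsilon)j}\le e^{-b(1-5\epsilon)j}\le q_j^{1+\epsilon}.$$

On this event, $x_i\le x_j<(1-3\epsilon)i$ for all $i\in\mathcal J$, so no round in $\mathcal J$ endorses $1-w$.

Suppose that in addition $h_j\ne w$. Then no round in $\mathcal J$ is decisive, so all of them are long and $\ell_j\ge H\epsilon j/2$. By (9) and the choice of $H$,

$$Z_j^w\ge H\epsilon j/2-2j-2j/\gamma-1\ge j .$$

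This makes round $j$ decisive, a contradiction. ∎

### C. The timetable

Let $T_j$ be the last slot of the races of round $j$, and $E_j$ the last slot of the round. Their difference is the constant $\Delta=\log_2B+d+HrB$, which is $O(b)$ as $b\to\infty$. Define

$$f_n=\sum_j\mathbb P\{T_j=n\},\qquad f'_{n,w}=\sum_{j>j_1}\mathbb P_w\{T_j=n,\ \text{round }j\text{ is not decisive}\}.$$

In this part, constants may depend on $b$ and $n_0$, but not on $j_1$.

**Lemma 3.** *A flag fires in slot $n$ with probability $O(1/n)$, and in particular $f_n=O(1/n)$. If $j_1$ is large enough, then $f'_{n,w}\le e^{-b}f_n$ for all $n$ and $w$.*

*Proof:* The length of round $i$ is $\Delta$ plus a fixed linear combination of $K+1$ geometric variables with parameter $q_i$. By Minkowski's inequality, $\|E_j\|_k\le c_k/q_j$ for every $k\ge1$. Hence

$$\mathbb P\{E_j\ge n\}\le\min\{1,\,(c_k/(nq_j))^k\}. \tag{10}$$

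The length $V_j$ of the pause is geometric with parameter $q_j$. It is independent of the earlier rounds and of the course of the races of round $j$, timed from the end of the pause.

Let $\vartheta$ be the slot of one of the $1+3K$ possible firings in round $j$. Let $\mathcal A$ be an event on which that firing occurs, determined by the earlier rounds and these races. Then $(\vartheta-V_j,\mathcal A)$ is independent of $V_j$, and memorylessness gives

$$\mathbb P_w\{\vartheta=n,\mathcal A\}=q_j\,\mathbb P_w\{\vartheta-V_j<n\le\vartheta,\mathcal A\}\le q_j\,\mathbb P_w\{E_j\ge n,\mathcal A\}. \tag{11}$$

By (10) with $k=2$, we have $\sum_jq_j\mathbb P\{E_j\ge n\}=O(1/n)$. This proves the first claim.

For $j_1\ge4/\epsilon$, combining (8), (10), (11) and the Cauchy–Schwarz inequality gives

$$f'_{n,w}\le\frac{c_2}{n}\sum_{j>j_1}e^{-j/2}.$$

Both $f_n$ and $f'_{n,w}$ vanish for $n\le n_0+3K$, and $f_n\ge\mathbb P\{T_1=n\}>0$ for every larger $n$. It remains to show that $nf_n$ is bounded away from zero for large $n$.

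Let $j$ be the largest index with $c_1/q_j\le n/2$. Then $2c_1\le nq_j\le2c_1e^\lambda$, and (10) gives $\mathbb P\{T_j-V_j<n\}\ge1/2$. Therefore $f_n\ge\frac12q_j(1-q_j)^n$, which is at least a positive constant times $1/n$. ∎

### D. Bayesian agents comply

The first $n_0$ agents receive a constant message, so their threshold is $\tau_1$. Fix $n>n_0$, and suppose that all earlier agents comply.

*Orders.* The event $G_n\ne w$ requires a wrong herd, a live polled flag, or a slot in steps 3–4. During the rounds, all levels are at most $q_1$. By Lemma 2,

$$\mathbb P_w\{G_n\ne w\}\le\mathbb P_w\{h_j\neq w\text{ for some }j\}+(1+\Delta)q_1\to0$$

as $b\to\infty$, uniformly in $n$. Since beliefs are bounded, both orders are obeyed when $b$ is large.

*Tests.* Partition the event $\{G_n=*_i\}$ according to the index of the block within its round, and the position of slot $n$ within group $i$. Each piece requires that $T_j=n'$ for some $j$, where $n'$ is fixed by the piece.

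For a piece in the first block of a round, let $\bar f=f_{n'}$. For a piece in a later block, let

$$\bar f=\sum_{j\le j_1}\mathbb P\{T_j=n'\}+2^{-d}\sum_{j>j_1}\mathbb P\{T_j=n'\}.$$

In both cases $\bar f\ge2^{-d}f_{n'}$, and $\bar f$ does not depend on $w$.

Modify the event that defines the piece by replacing the target with $w$, and by dropping indecision as a reason for a long round. The coins are uniform and independent of the timetable, so the modified event has $\mathbb P_w$-probability exactly $\bar fN_{i,w}/B$. By (7) and Lemma 3, the modification changes the probability by at most $(e^{-\gamma b}+e^{-b})f_{n'}$.

The relative error is thus at most $2^{d+1}e^{-\gamma b}B/N_{i,w}$, which tends to zero as $b\to\infty$. Summing over the pieces, either $*_i$ has probability zero in both states, or

$$\frac{\mathbb P_1\{G_n=*_i\}}{\mathbb P_0\{G_n=*_i\}}=(1+o(1))\frac{N_{i,1}}{N_{i,0}}=(1+o(1))\,e^{\tau_1-t_i}$$

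as $b\to\infty$, uniformly in $n$. By (1), $\tau_n(*_i)\in I_i$ for large $b$. By induction, the Bayesian profile is compliant.

### E. The cost

The herd $h_j$ can be in force at slot $n$ only if $E_{j+1}\ge n$. Put $s=\epsilon/4$, and apply (8), Hölder's inequality and (10) with $k=(1+s)/s$. Since $(1+\epsilon)(1-s)\ge1+2s$, the herd is wrong at slot $n$ with probability at most

$$\sum_{j\ge0}\mathbb P_w\{h_j\ne w\}^{1-s}\,\mathbb P\{E_{j+1}\ge n\}^{s}=O\Big(\sum_{j\ge0}q_j^{1+2s}(nq_j)^{-1-s}\Big)=O(n^{-1-s}).$$

After the first $n_0$ slots, every other error occurs at a firing, a coin or a test. By Lemma 3, slot $n$ is of one of these kinds with probability $O(1/n)$. Hence $\mathcal E_n=O(1/n)$.

The initial agents and the wrong herds contribute $O(1)$ to $R_N$. For $j>j_1$, the remaining cost of round $j$ has three sources.

- Firings and coins occupy at most $1+3K+d+\log_2B=o(b)$ slots.
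- By (7), blocks with a wrong target contain at most $HrBe^{-\gamma b}=o(b)$ tests on average.
- By (8), at most $1+\epsilon+He^{-j}$ blocks are run on average. Each block with a correct target causes at most $\sum_iN_{i,w}(\mathrm{err}_w(t_i)+\delta)$ expected errors in its tests.

Weighting by $\omega_w$, the expected remaining cost of round $j$ is at most $b(\bar\kappa+c\,\epsilon)$ for large $b$ and all large $j$.

Finally, a round contributes a bounded amount of this cost to $R_N$, and only if $V_j\le N$. That event has probability at most $Nq_j$, so the rounds with $j>\lambda^{-1}\log N$ contribute $O(1)$ in total. Therefore

$$R_N\le\frac{b}{\lambda}(\bar\kappa+c\,\epsilon)\log N+O(1),$$

which proves (6). ∎
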